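# Actor–critic learning of unstable equilibria: a two-thirds threshold in two-action games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boltzmann actor–critic process of Leslie and Collins (2006) is a generalised weakened fictitious play process, because its critic learns faster than its actor. We ask whether the critic's vanishing errors can nevertheless hold play at an unstable equilibrium. Let the step sizes of actor and critic decay with exponents $\rho_\alpha$ and $\rho_\lambda$, in the range allowed by Leslie and Collins. We prove that the process converges almost surely to a pure equilibrium in every regular potential game with two actions per player if and only if $\rho_\lambda\le 2\rho_\alpha/3$. Above this threshold there is an open set of three-player games in which it converges with positive probability to an unstable, completely mixed equilibrium. The set contains potential games and variants of Jordan's matching pennies game. Convergence is produced by externalities that have no effect on any player's best responses.

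*JEL classification:* C72; D83

*Keywords:* Actor–critic process; Unstable equilibrium; Potential game; Stochastic approximation

## 1. Introduction

Leslie and Collins (2006) showed that players who see nothing but their own rewards can imitate fictitious play. In their Boltzmann actor–critic process each player keeps a critic, which estimates the value of each action, and an actor, which is a mixed strategy moving towards the action with the best estimate. The step sizes of critic and actor decay as $n^{-\rho_\lambda}$ and $n^{-\rho_\alpha}$, with $1/2<\rho_\lambda<\rho_\alpha\le1$. Since the critic is the faster, its errors vanish and the strategies form a generalised weakened fictitious play process. The theory of Benaïm et al. (2005) then gives convergence to the set of equilibria in potential games. The same reduction underlies recent descendants of the process (Donmez et al., 2026).

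The critic disappears in this reduction. We ask whether it is really gone: can its vanishing errors keep play at an equilibrium that best response dynamics would leave?

Existing results suggest not. Smooth stochastic approximations with enough noise avoid linearly unstable points (Pemantle, 1990), a fact applied to stochastic fictitious play by Benaïm and Hirsch (1999) and Hofbauer and Sandholm (2002). In almost all potential games the best response dynamics converge to a pure equilibrium from almost all initial conditions (Swenson et al., 2018). Closest to our work, Swenson and Poor (2019) prove that smooth fictitious play almost surely approaches a neighbourhood of a pure equilibrium in almost all two-action potential games. They list the actor–critic process among those for which the issue is unclear, and suggest that similar results hold for other learning rules. None of these theorems applies here, since the actor's response is discontinuous and all of its noise arrives through the critic.

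For games with two actions per player we show that the answer depends on the exponents. The critic makes a sampling error of order $n^{-\rho_\lambda/2}$, and it lags behind the strategies by a distance of order $n^{\rho_\lambda-\rho_\alpha}$. These are equal when $\rho_\lambda=2\rho_\alpha/3$. At or below this threshold, the process almost surely avoids every regular mixed equilibrium of a potential game (Theorem 4). For all admissible exponents above it, there are open sets of three-player games in which the process converges with positive probability to a saddle point of the potential, or to the equilibrium of a variant of Jordan's (1993) game (Theorem 10).

The mechanism is as follows. An estimate is updated only when its action is played, so a player's two estimates have different lags. A reward that depends only on the opponents then fails to cancel from their difference, and leaves a term proportional to the opponents' velocity. Suitable externalities of this kind sustain a small, stable oscillation, which shrinks to the equilibrium.

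Several ingredients have precedents. Shamma and Arslan (2005) and Toonsi and Shamma (2023) stabilise mixed equilibria, including Jordan's, by designing deterministic rules with derivative terms. Their extra state variables, like the critic here, place them outside the impossibility theorem of Hart and Mas-Colell (2003). Banchio and Mantegazza (2022) show that unequal updating rates couple $Q$-learners with constant step sizes, and oscillations of lagged relays are classical (Tsypkin, 1984). In our setting the learning rule is unmodified, and the effect survives even though step sizes vanish and the two timescales separate completely.

Section 2 defines the process and the change of measure used in both proofs. Section 3 proves the avoidance theorem. Section 4 constructs the oscillation, and Section 5 shows that the process can follow it for ever.

## 2. Preliminaries

Each of $N$ players has action set $\{0,1\}$. A mixed profile is a point $x\in[0,1]^N$, where $x^i$ is the probability of action 1. Let $r^i(a,x)$ be the expected reward to Player $i$ from action $a$ when the others follow $x$, and put
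$$F^i(x)=r^i(1,x)-r^i(0,x).$$
An *externality* is a term in Player $i$'s reward that depends only on the other players' actions. It does not affect $F$, and hence does not affect best responses, $\epsilon$-best responses or equilibria. The game is a *potential game* if $F$ is a gradient.

Given an equilibrium $x^*$, let $S=\{i:0<x^{*i}<1\}$ and $J=(\partial_jF^i(x^*))_{i,j\in S}$. This matrix has zero diagonal, and is symmetric in a potential game. The equilibrium is *regular* if $J$ is invertible and $F^i(x^*)\neq0$ for $i\notin S$. A game is regular if all its equilibria are, in which case there are finitely many. Almost all potential games are regular (Swenson et al., 2020).

With two actions, the temperature chosen by Leslie and Collins makes the better estimated action exactly $n^{\rho_\pi}$ times as likely as the other. Their process therefore takes the following form.

**Definition 1.** Fix $C_\alpha,C_\lambda>0$ and exponents satisfying
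$$\tfrac12<\rho_\lambda<\rho_\alpha\le1,\qquad 0<\rho_\pi<\rho_\alpha-\rho_\lambda .$$
Start from any $x_1\in(0,1)^N$ and any estimates $Q_1$. In period $n$ the players independently draw actions $a_n^i$ from $x_n^i$ and receive the resulting rewards $R_n^i$. Let $\nu_n^i(a)$ count the uses of action $a$ up to and including period $n$. The *Boltzmann actor–critic process* is
$$x_{n+1}=x_n+\alpha_n(\beta_n-x_n),\qquad \beta_n^i=\epsilon_n+(1-2\epsilon_n)u_n^i, \tag{1}$$
$$Q_{n+1}^i(a)=Q_n^i(a)+(C_\lambda+\nu_n^i(a))^{-\rho_\lambda}\,\mathbb I_{\{a_n^i=a\}}\,(R_n^i-Q_n^i(a)). \tag{2}$$
Here $\alpha_n=(C_\alpha+n)^{-\rho_\alpha}$ and $\epsilon_n=(1+n^{\rho_\pi})^{-1}$, and $u_n^i$ is the action with the larger estimate, with $u_n^i=1/2$ at a tie.

We use the following result (Leslie and Collins, 2006, Theorem 4, Corollary 5, and Theorem 9 with its proof).

**Theorem 2.** *Almost surely $Q_n^i(a)-r^i(a,x_n)\to0$ for all $i$ and $a$. In a potential game the limit points of $x_n$ almost surely form a connected set of equilibria.*

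Write $\lambda_n=n^{-\rho_\lambda}$ and $\delta_n=n^{\rho_\lambda-\rho_\alpha}$. Let $\mathcal F_n$ be generated by the actions before period $n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The variables $x_n$, $Q_n$ and $u_n$ are functions of the history of actions. A *sampling rule* keeps these functions but draws $a_n$ from another $\mathcal F_n$-measurable profile $\tilde x_n$. Conditioning on an initial history is a special case. If $\tilde x_n$ differs from $x_n$ only in coordinates bounded away from 0 and 1, the relative entropy of the new law $\tilde{\mathbb P}$ with respect to $\mathbb P$ is at most $C\tilde{\mathbb E}\sum_n|\tilde x_n-x_n|^2$. If this entropy is at most $h$, then for every event $A$,
$$\tilde{\mathbb P}(A)\le (h+\log2)/\log(1/\mathbb P(A)).$$
So a change of rule with bounded entropy preserves null events, and sequences of events whose probability tends to 0.

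Fix $i$ and $a$. Under a sampling rule let $\mu_m$ be the probability of action $a$ in period $m$, and put $\ell_m=(C_\lambda+\nu_{m-1}^i(a)+1)^{-\rho_\lambda}$. By (2), the error $e_m=Q_m^i(a)-r^i(a,\tilde x_m)$ satisfies
$$e_{m+1}=(1-\ell_m\mu_m)e_m+\ell_m\zeta_m-\Delta_m,\qquad \Delta_m=r^i(a,\tilde x_{m+1})-r^i(a,\tilde x_m), \tag{3}$$
where the $\zeta_m$ are bounded martingale differences.

**Lemma 3.** *Fix $\kappa>0$. Under any sampling rule, the following hold outside an event of probability at most $Ce^{-c\log^2n}$.*

*(i) $|\nu_n^i(a)-\sum_{m\le n}\mu_m|\le\sqrt n\log n$.*

*(ii) If $n/2\le m<n$, and $\mu_j\ge\kappa$ and $\nu^i_{j-1}(a)\ge\kappa j$ for $m\le j<n$, then*
$$e_n=\Pi_me_m-\sum_{j=m}^{n-1}\Pi_{j+1}\Delta_j+O(\sqrt{\lambda_n}\log n), \tag{4}$$
*where $\Pi_j=\prod_{k=j}^{n-1}(1-\ell_k\mu_k)\le e^{-c\lambda_n(n-j)}$.*

**Proof.** Part (i) is Azuma's inequality. The martingale differences $\ell_j\zeta_j\mathbb I_{\{\nu^i_{j-1}(a)\ge\kappa j\}}$ are $O(\lambda_n)$ on $[n/2,n]$. By the same inequality, their sums over all subintervals of length at most $1/\lambda_n$ are bounded by $\sqrt{\lambda_n}\log n$ outside an event of the stated probability. Now iterate (3). The weights $\Pi_{j+1}$ are monotone and decay geometrically over successive intervals of this length, so summation by parts gives (4). $\square$

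## 3. Avoidance of mixed equilibria

**Theorem 4.** *Suppose $\rho_\lambda\le2\rho_\alpha/3$. If $x^*$ is a regular equilibrium of a two-action potential game and is not pure, then $\mathbb P(x_n\to x^*)=0$. Consequently, in a regular two-action potential game, $x_n$ converges almost surely to a pure equilibrium.*

The second assertion follows from the first and Theorem 2. To prove the first, we show that convergence would confine the process to a small region, and that a change of sampling rule with bounded entropy would expel it.

In this section $p_n=(F^i(x_n))_{i\in S}$ and $V(p)=p^\top J^{-1}p$. Vectors multiplied by $J$ or $p_n$ are restricted to $S$, and $|e_n|$ is the largest absolute error of a player in $S$.

### 3.1. Confinement

**Lemma 5.** *There is $\kappa>0$ such that, if $n$ is large, $\tilde x_n=x_n$, $|x_n-x^*|\le\kappa$ and $u_n^i=x^{*i}$ for $i\notin S$, then*
$$V(p_{n+1})-V(p_n)\ge\alpha_n\,(c|p_n|-C|e_n|-C\alpha_n). \tag{5}$$
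*Moreover, almost surely on $\{x_n\to x^*\}$, both $|e_n|$ and $|p_n|$ are $O(\sqrt{\lambda_n}\log n)$.*

**Proof.** By (1), $p_{n+1}-p_n=\alpha_n(J(u_n-x^*)+O(\kappa))$. The left side of (5) is therefore
$$2\alpha_n\big(p_n\cdot(u_n-x^*)+O(\kappa)|p_n|\big)+O(\alpha_n^2).$$
If $|p_n^i|>2|e_n|$ then $u_n^i$ is Player $i$'s best response, so $p_n^i(u_n^i-x^{*i})\ge c|p_n^i|$. This gives (5) for small $\kappa$.

Put $b_n=\sqrt{\lambda_n}\log n$ and $V_n=V(p_n)$, and suppose $x_n\to x^*$. The hypotheses of (5) eventually hold, by Theorem 2. Lemma 3 gives $|e_n|=O(b_n+\delta_n)=O(b_n)$. Since $|V_n|\le C|p_n|^2$, there is $K$ such that, for large $n$,
$$V_{n+1}-V_n\ge c\alpha_n\sqrt{|V_n|}\qquad\text{whenever }|V_n|\ge Kb_n^2 .$$
If $V_n\ge Kb_n^2$ at a large time, then $V$ increases for ever, contradicting $V_n\to0$. While $V_n\le-Kb_n^2$, the square root of its negative part falls by at least $c\alpha_n$ per period, whereas $b_n$ falls by $o(\alpha_n)$. Also $V_{n+1}-V_n\ge-o(b_n^2)$ at all times. As $\sum\alpha_n=\infty$, we conclude that $|V_n|\le2Kb_n^2$ eventually.

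Finally, suppose $|p_n|\ge K'b_n$. During the next $\lfloor b_n/\alpha_n\rfloor=o(n)$ periods, $p$ moves by $O(b_n)$, so $V$ gains at least $(cK'-C)b_n^2$. Hence $K'$ is bounded. $\square$

Suppose, for a contradiction, that $\mathbb P(x_n\to x^*)>0$. Let $G_n$ be the event that, for all $m\ge n$,
$$|x_m-x^*|\le\kappa,\qquad u_m^i=x^{*i}\ \ (i\notin S),\qquad |p_m|\le\sqrt{\lambda_m}\log^2m .$$
These events increase with $n$, and their union contains almost all of $\{x_n\to x^*\}$. By Lévy's zero–one law we can fix one infinite history along which $x_n\to x^*$, $\nu_n^i(1)/n\to x^{*i}$, $|e_n|=O(\sqrt{\lambda_n}\log n)$ and $\mathbb P(G_n\mid\mathcal F_n)\to1$. Let $\mathbb P_n$ be the law conditioned on this history before period $n$.

Write $\lambda=\lambda_n$ and $\alpha=\alpha_n$, and set
$$T=\lceil\sqrt\lambda/\alpha\rceil,\qquad \eta=(\lambda T)^{-1/2},\qquad \Lambda=\lceil\log^5n\rceil,\qquad y_m=p_m/\sqrt\lambda .$$
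The *window* consists of $2\Lambda$ consecutive *blocks* of $T$ periods, starting at period $n$ and numbered from 0. The notation $\tilde O$ suppresses powers of $\log n$.

We have $\alpha T=O(\sqrt\lambda)$ and $T/n=O(\sqrt\lambda)$. So throughout the window, whatever actions are played, each of $x_m-x_n$, $\epsilon_m-\epsilon_n$, $\alpha_m/\alpha-1$ and (for players in $S$) $\ell_m/\ell_n-1$ is $\tilde O(\sqrt\lambda)$. Taylor expansion of (1) shows that, on $G_n$,
$$y_{m+1}-y_m=T^{-1}\big[J_n(u_m-\bar x_n)+\tilde O(\sqrt\lambda)\big]. \tag{6}$$
Here $J_n=(1-2\epsilon_n)(\alpha T/\sqrt\lambda)(\partial_jF^i(x_n))_{i,j\in S}$ is symmetric and tends to $J$. The deterministic vector $\bar x_n$ absorbs the constant drift of the players outside $S$, and tends to the restriction of $x^*$ to $S$.

We shall use sampling rules for which $\tilde x_m-x_m$ is $o(1)$, is supported on $S$, and is piecewise constant in time. On an interval of constancy, (3) gives, for each error,
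$$\mathbb E[e_{m+1}^2\mid\mathcal F_m]\le(1-c\lambda)e_m^2+C\lambda^2+C\alpha^2/\lambda .$$
Since $\alpha=O(\lambda^{3/2})$, it follows that
$$\mathbb E\big[|e_{m+k}|^2\mid\mathcal F_m\big]\le Ce^{-c\lambda k}|e_m|^2+C\lambda . \tag{7}$$

### 3.2. Below the threshold

Let $\rho_\lambda<2\rho_\alpha/3$. Then $\eta\asymp(\alpha/\lambda^{3/2})^{1/2}$ decays as a power of $n$. So does $\sqrt\lambda/\eta$, because $\rho_\lambda>1/2$.

For fixed $\theta\in\mathbb R^S$, let $\mathbb P_n^\theta$ sample from $\tilde x_m=x_m+\theta/\sqrt T$ during block $\Lambda$, and from $x_m$ otherwise. Its entropy relative to $\mathbb P_n$ is $O(|\theta|^2)$, so $\mathbb P_n^\theta(G_n)\to1$. Put $\tilde y_m^i=F^i(\tilde x_m)/\sqrt\lambda$, and let $\Phi$ be the standard normal distribution function. Constants hidden by $\tilde O$ may depend on $\theta$, but $c$ and $C$ do not.

**Lemma 6.** *There are deterministic $\sigma_n^i$, $i\in S$, with positive limits, such that $f_m^i=u_m^i-\Phi(\tilde y_m^i/\sigma_n^i)$ has the following properties under $\mathbb P_n^\theta$.*

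*(i) With probability tending to 1, all partial sums of $f_m$ within all blocks are $\tilde O(\eta T)$.*

*(ii) For large $n$ and any deterministic weights $|w_m|\le1$, the sum of $w_mf_m^i$ over a block has $L^2$ norm at most $C\eta T$.*

**Proof.** Call an event negligible if its probability is smaller than every power of $n$. Put $B=\lceil\lambda^{-1}\log^2n\rceil=\tilde O(\eta^2T)$. By Lemma 3, $|e_m|=\tilde O(\sqrt\lambda)$ throughout the window, outside a negligible event. By (7), $\mathbb E|e_m|^2\le C\lambda$ once $m$ is $B$ periods into its block.

Let $s_a^2$ be the variance of Player $i$'s reward from action $a$ against $x_n$. Define $\sigma_n^i$ by
$$\lambda(\sigma_n^i)^2=\tfrac12\sum_{a}\ell_n(a)s_a^2 .$$
Its limit is positive because row $i$ of $J$ is non-zero.

We claim that, if $m$ and $m+k$ lie in the same block, $1/\lambda\le k\le B$ and $|e_m|=\tilde O(\sqrt\lambda)$, then
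$$\big|\mathbb E[u_{m+k}^i\mid\mathcal F_m]-\Phi(\tilde y_m^i/\sigma_n^i)\big|\le C\Big(1+\frac{|e_m|}{\sqrt\lambda}\Big)e^{-c\lambda k}+\tilde O(\eta^2+\sqrt\lambda). \tag{8}$$

To prove this, couple the actions from period $m$ onwards with independent draws from $\tilde x_m$. Let $Q'$ follow (2) using these draws and the frozen step sizes $\ell_m(a)$, starting from $Q_m$. The draws disagree with conditional probability $O(\alpha B)$ in each period. Outside a negligible event there are thus $\tilde O(\alpha B^2+1)$ disagreements, each changing $Q-Q'$ by $O(\lambda)$. Freezing the step sizes costs $O(\lambda B^2/n)$ in total. Hence
$$Q-Q'=\tilde O(\alpha/\lambda+\lambda)=\sqrt\lambda\,\tilde O(\eta^2+\sqrt\lambda).$$

For action $a$ write $\bar r=r^i(a,\tilde x_m)$, $\ell=\ell_m$, $\mu=\mu_m$ and $e'=Q'-\bar r$. Let $I_j$ indicate that the independent draw in period $j$ uses $a$, and let $R_j'$ be its reward. Then
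$$e'_{j+1}=(1-\ell\mu)e'_j+\ell I_j(R_j'-\bar r)-\ell(I_j-\mu)e_j' .$$
Since $e_j'=\tilde O(\sqrt\lambda)$, Azuma's inequality for the stopped martingale bounds the total contribution of the last term by $\tilde O(\lambda)$. Thus, outside a negligible event,
$$Q^i_{m+k}(1)-Q^i_{m+k}(0)=F^i(\tilde x_m)+X+O(|e_m|e^{-c\lambda k})+\sqrt\lambda\,\tilde O(\eta^2+\sqrt\lambda),$$
where $X$ is a sum of independent centred terms of size $O(\lambda)$. The terms belonging to the two actions are uncorrelated. Summing geometric series, the variance of $X$ is of order $\lambda$ and equals
$$\lambda(\sigma_n^i)^2\big(1+O(e^{-c\lambda k})+\tilde O(\sqrt\lambda)\big).$$
The Berry–Esseen theorem applies to $X$ with error $O(\sqrt\lambda)$, and (8) follows.

Now discard the first $2B$ terms of each block, at a cost of $o(\eta T)$. For the remaining terms put $g_m=u_m^i-\mathbb E[u_m^i\mid\mathcal F_{m-B}]$. Within a block, $\tilde y$ changes by $\tilde O(\eta^2)$ in $B$ periods. So (8) gives $f_m^i-g_m=o(\eta)$, uniformly, outside a negligible event.

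Along each residue class modulo $B$, the $g_m$ are bounded martingale differences. Their partial sums are therefore at most $\sqrt{TB}\log n=\tilde O(\eta T)$ outside a negligible event, which proves (i).

For (ii), note that $\mathbb E[g_mg_{m+k}]=0$ if $k\ge B$. If $1/\lambda\le k<B$, we apply (8) to both terms of
$$\mathbb E[g_{m+k}\mid\mathcal F_m]=\mathbb E[u^i_{m+k}\mid\mathcal F_m]-\mathbb E[u^i_{m+k}\mid\mathcal F_{m+k-B}]$$
and obtain $|\mathbb E[g_mg_{m+k}]|\le Ce^{-c\lambda k}+\tilde O(\eta^2+\sqrt\lambda)$. Summing over $m$ and $k$ bounds the second moment by $CT/\lambda=C\eta^2T^2$. $\square$

**Proof of Theorem 4 when $\rho_\lambda<2\rho_\alpha/3$.** Define $y^*$ by $\Phi(y^{*i}/\sigma_n^i)=\bar x_n^i$, and put
$$v_m=y_m-y^*,\qquad \phi^i(v)=\Phi\big((y^{*i}+v^i)/\sigma_n^i\big)-\bar x_n^i .$$
Work on the intersection of $G_n$ with the event in Lemma 6(i), whose $\mathbb P_n^\theta$-probability tends to 1. There $|v_m|=O(R)$, where $R=\log^2n$, and (6) becomes
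$$v_{m+1}-v_m=T^{-1}\big[J_n\phi(v_m+\tilde y_m-y_m)+J_nf_m+\tilde O(\sqrt\lambda)\big]. \tag{9}$$
The difference $\tilde y_m-y_m$ is $\eta(J\theta+o(1))$ in block $\Lambda$ and zero elsewhere.

We first show that $v_m$ is small in the middle of the window. By Gronwall's inequality, during each block $v_m$ stays within $\tilde O(\eta)$ of the solution of $\dot v=J_n\phi(v)$, run for unit time from the block's initial value. Along this solution $|v|$ changes by at most a constant factor, and $U(v)=v^\top J_n^{-1}v$ satisfies
$$\dot U=2v\cdot\phi(v)\ge c|v|^2/R .$$
Let $v_{(k)}$ be the value at the start of block $k$, and let $U_k=U(v_{(k)})$. It follows that, for some $\omega=\tilde O(\eta^2)$,
$$U_{k+1}-U_k\ge c|v_{(k)}|^2/R-\omega\ge c'|U_k|/R-\omega .$$
With $\omega'=R\omega/c'$, this implies both
$$U_{k+1}-\omega'\ge(1+c'/R)(U_k-\omega')\qquad\text{and}\qquad U_{k+1}+\omega'\ge(1-c'/R)(U_k+\omega').$$
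Iterate the first inequality to the end of the window and the second from its start. Since $|U|=O(R^2)$ and $\Lambda/R\ge\log^3n$, we obtain $U_k=\tilde O(\eta^2)$ for $\Lambda\le k\le3\Lambda/2+1$. Hence $v_m=\tilde O(\eta)$ in blocks $\Lambda$ to $\lfloor3\Lambda/2\rfloor$.

We may therefore linearise (9) in these blocks. The matrix $J_n\phi'(0)$ converges, and its limit is similar to an invertible symmetric matrix with zero trace. Its largest eigenvalue $\chi_n$ thus has a limit $\chi>0$. Let $\psi_n$ be a corresponding unit left eigenvector, and pass to a subsequence along which $\psi_n\to\psi$. Then $Y_m=\psi_n\cdot v_m$ satisfies
$$Y_{m+1}=(1+\chi_n/T)Y_m+T^{-1}\big[\chi_n\psi_n\cdot(\tilde y_m-y_m)+\psi_n\cdot J_nf_m+\tilde O(\eta^2+\sqrt\lambda)\big].$$
Solve this backwards from block $\lfloor 3\Lambda/2\rfloor$ to the first period $m_0$ of block $\Lambda$. The terminal value contributes $o(\eta)$, so
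$$Y_{m_0}/\eta=-(1-e^{-\chi})\,\psi\cdot J\theta-Z+o(1), \tag{10}$$
where
$$Z=(\eta T)^{-1}\sum_{m}(1+\chi_n/T)^{-(m-m_0+1)}\,\psi_n\cdot J_nf_m$$
and the sum runs over these blocks. The weights decay geometrically from block to block. By Lemma 6(ii), $Z$ has $L^2$ norm at most a constant $C_1$ that does not depend on $\theta$.

For large $n$, then, $Y_{m_0}/\eta$ lies within $3C_1$ of $-(1-e^{-\chi})\psi\cdot J\theta$ with $\mathbb P_n^\theta$-probability greater than $1/2$. But $Y_{m_0}$ is determined before block $\Lambda$ begins, so its law does not depend on $\theta$. Comparing $\theta=0$ with a $\theta$ for which $(1-e^{-\chi})\psi\cdot J\theta>6C_1$ gives a contradiction. $\square$

### 3.3. At the threshold

**Proof of Theorem 4 when $\rho_\lambda=2\rho_\alpha/3$.** Now $\lambda T\to1$. Put $\hat e_m=|e_m|/\sqrt\lambda$. On $G_n$, whenever $\tilde x_m=x_m$, inequality (5) gives
$$V(y_{m+1})-V(y_m)\ge T^{-1}\big(c|y_m|-C\hat e_m-o(1)\big). \tag{11}$$
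Sum this over the first $\Lambda$ blocks. The left side totals $O(\log^4n)=o(\Lambda)$, and by (7) the average of $\hat e_m$ has bounded expectation. So there is a constant $K$ such that, with probability at least $3/4$ for large $n$, one of these periods has $|y_m|+\hat e_m\le K$. Let $m_0$ be the first such period.

The function $u\mapsto(u-x^*)^\top J(u-x^*)$ on $\{0,1\}^S$ is not identically zero, and it has mean zero under $x^*$. Choose $\bar u$ at which it is positive, and put $\xi=\bar u-x^*$. Fix a large integer $s$. For the $sT$ periods starting at $m_0$, sample from
$$\tilde x_m=x_m+s^2\sqrt\lambda\,J^{-1}(2\bar u-\mathbf 1).$$
The entropy is $O(s^5)$, uniformly in $n$, so the probability of $G_n$ still tends to 1. The constants below do not depend on $s$.

During these periods $|y_m|=O(s)$, so $F^i(\tilde x_m)/\sqrt\lambda=(2\bar u^i-1)s^2+O(s)$. At time $m_0+tT$, (7) gives $\mathbb E\hat e^2\le C(s^4e^{-ct}+1)$. By Chebyshev's inequality, $u_m$ differs from $\bar u$ on $S$ with probability at most $C(e^{-ct}+s^{-4})$. The expected number of such periods is therefore $O(T)$. By (6), outside an event of probability $O(s^{-1/2})+o(1)$,
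$$y=sJ\xi+O(\sqrt s)$$
when the altered sampling ends. This remains true at the time $m_1$ which is $\lceil\sqrt s\rceil T$ periods later. By (7) again, $\mathbb E\hat e_m^2\le C$ from $m_1$ to the end of the window.

Put $W_m=\sqrt{V(y_m)}$, so that $W_{m_1}\ge c_1s$ for some $c_1>0$. On $G_n$ the increments of $V(y_m)$ are $o(1)$. While $W_m\ge1$, (11) therefore implies
$$W_{m+1}-W_m\ge T^{-1}\big(c_2-C\hat e_m^2/W_m^2\big)$$
for some $c_2>0$. Let $t_m=(m-m_1)/T$. The sum $T^{-1}\sum_{m\ge m_1}\hat e_m^2/(s+t_m)^2$ over the window has expectation $O(1/s)$, so it is at most 1 outside an event of probability $O(1/s)$. In that case, for large $s$, induction gives
$$W_m\ge\tfrac12\min(c_1,c_2)(s+t_m)$$
until the end of the window. There $t_m\ge\Lambda/2$, whereas $W_m=O(\log^2n)$ on $G_n$. For large $s$ and $n$, it follows that $G_n$ fails with probability at least $1/2$, a contradiction. $\square$

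## 4. An attracting cycle

We now take three players and $x^*=(2/5,3/5,1/5)$. We consider games with $F(x)=J(x-x^*)$, where
$$J=-5\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}\qquad\text{or}\qquad J=-5\begin{pmatrix}0&1&126\\1&0&18\\126&18&0\end{pmatrix}. \tag{12}$$
The first is a variant of Jordan's game: each player wishes to mismatch the next, and $x^*$ is the only equilibrium. The second has the potential $\frac12(x-x^*)^\top J(x-x^*)$, of which $x^*$ is a saddle point. In both cases $DJ$ has an eigenvalue with positive real part for every positive diagonal matrix $D$. So the rest point near $x^*$ of the logit best response dynamics is linearly unstable at all low temperatures.

Put $(h_2,h_3)=(2,7/2)$ in the first case and $(h_2,h_3)=(35,420)$ in the second. Put $M=500$ in both.

Consider four pure profiles $u_{(k)}$ and the velocities $v_k=J(u_{(k)}-x^*)$. An *ideal path* $p(t)\in\mathbb R^3$ moves with velocity $v_1$ until $p^1=0$, then $v_2$ until $p^2=0$, then $v_3$ until $p^3=0$, then $v_4$ until $p^2=-h_2$, and then repeats. The table describes a periodic ideal path, on which phase $k$ ends at the corner $E_k$.

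| $k$ | $u_{(k)}$ | Duration | $v_k$ (Jordan) | $E_k$ (Jordan) | $v_k$ (potential) | $E_k$ (potential) |
|---|---|---|---|---|---|---|
| 1 | (0,0,0) | 1 | (3, 1, 2) | (0, −1, −1) | (129, 20, 306) | (0, −15, −108) |
| 2 | (1,0,0) | 1 | (3, 1, −3) | (3, 0, −4) | (129, 15, −324) | (129, 0, −432) |
| 3 | (0,1,0) | 2 | (−2, 1, 2) | (−1, 2, 0) | (124, 20, 216) | (377, 40, 0) |
| 4 | (1,1,1) | 1 | (−2, −4, −3) | (−3, −2, −3) | (−506, −75, −414) | (−129, −35, −414) |

This cycle attracts nearby ideal paths. To see this, let $d_k$ and $d_k'$ be the changes in the phase durations in two successive rounds. The stopping conditions give
$$v_1^2d_1+v_2^2d_2=0,\qquad v_3^2d_3+v_4^2d_4=0,$$
$$v_2^1d_2+v_3^1d_3+v_4^1d_4+v_1^1d_1'=0,\qquad v_4^3d_4+v_1^3d_1'+v_2^3d_2'+v_3^3d_3'=0,$$
where superscripts denote coordinates. In the coordinates $(d_1,d_3)$, the return maps for the two games are therefore
$$d_1'=d_1+\tfrac56d_3,\qquad d_3'=\tfrac38d_3-\tfrac52d_1'$$
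and
$$d_1'=\tfrac43d_1+\tfrac{164}{1935}d_3,\qquad d_3'=\tfrac{23}{45}d_3-\tfrac{41}{12}d_1' .$$
The first has trace $-17/24$ and determinant $3/8$. The second has trace $9026/5805$ and determinant $92/135$. In each case $|\mathrm{trace}|<1+\det<2$, so both eigenvalues lie inside the unit circle.

Next we describe the lags. Put
$$D_{i1}=(x^{*i})^{1-\rho_\lambda},\qquad D_{i0}=(1-x^{*i})^{1-\rho_\lambda},\qquad \gamma_i=(D_{i0}^{-1}-D_{i1}^{-1})^{-1}.$$
The last is well defined because $x^{*i}\ne1/2$. The function
$$k_i(s)=\gamma_i\big(e^{-D_{i0}s}-e^{-D_{i1}s}\big)$$
is the density of a sum of two independent exponential variables with rates below 1. Given $L>0$ and a measurable function $u(t)\in[0,1]^3$, define the continuous functions
$$w^{ij}(t)=\int_0^\infty k_i(s)\,u^j(t-s/L)\,ds .$$
They have the following properties, as do $1-w^{ij}$ and $1-u^j$.

- **(W1)** If $u^j$ is constant on $[t-s/L,t)$, then $w^{ij}(t)$ is within $Ce^{-cs}$ of that constant.
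- **(W2)** $w^{ij}(t+s/L)\ge e^{-s}w^{ij}(t)$ for $s\ge0$. This holds because $e^sk_i(s)$ is increasing.
- **(W3)** The integrals of $w^{ij}$ and $u^j$ over any interval differ by $O(1/L)$.

**Definition 7.** An *$\varepsilon$-path* on $[0,\bar t]$ consists of a number $L\ge1/\varepsilon$, a measurable function $u:(-\infty,\bar t]\to[0,1]^3$ and a Lipschitz function $p:[0,\bar t]\to\mathbb R^3$, with two properties. First, $|\dot p-J(u-x^*)|\le\varepsilon$ almost everywhere. Second, for $t\ge0$ we have $u^i=1$ whenever $q^i>\varepsilon$, and $u^i=0$ whenever $q^i<-\varepsilon$, where the *signals* $q^i$ are
$$q^1=p^1-Mw^{12}+2Mw^{13},\qquad q^2=p^2+h_2w^{23},\qquad q^3=p^3+h_3w^{31}-M(1-w^{32}). \tag{13}$$

At two corners of the cycle, a pair of players must switch together. The next lemma shows that small errors cannot prevent this.

**Lemma 8.** *Consider a sequence of $\varepsilon$-paths with $\varepsilon\to0$. Suppose that on a fixed interval $[0,t']$ there are players $i,j$, a Lipschitz function $f$ and positive constants $a,b,C,\vartheta$ such that, with uniform $o(1)$ terms:*

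*(i) $f(0)=o(1)$, $|\dot f|\le C$ and $\dot f\ge b-Cu^j-o(1)$;*

*(ii) $u^i=1$ whenever $f+aw^{ij}>o(1)$;*

*(iii) $u^j=1$ whenever $w^{ji}>1-\vartheta$.*

*Then $u^i=u^j=1$ on $[o(1),t'']$, for some fixed $t''>0$.*

**Proof.** Choose $\tau\to0$ such that $\tau^2$ bounds $1/L$ and all the $o(1)$ terms. We first find a subinterval of $[0,2\tau]$ on which $u^i=1$ and whose length is much greater than $1/L$.

If $\int_0^\tau u^j\le b\tau/(2C)$, then $f(\tau)\ge b\tau/3$. So $f>\tau^2$ for a further time of order $\tau$, and (ii) gives the interval.

Otherwise, by (W3), $w^{ij}\ge c$ at some time in $[0,\tau]$. By (W2), $w^{ij}\ge c\sqrt\tau$ for a further time $\log(1/\tau)/(2L)$, which is less than $\tau$. Meanwhile $|f|=O(\tau)$, so (ii) again gives the interval.

By (W1), after a time $O(1/L)$ in this interval we have $w^{ji}>1-\vartheta/2$, and hence $u^j=1$. After a further time $O(1/L)$ we have $w^{ij}>3/4$. These two inequalities persist while $u^i=u^j=1$. By (ii), (iii) and continuity, they in turn force $u^i=u^j=1$ for as long as $|f|\le a/4$. $\square$

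Let $p_*=(E_4+E_1)/2$ be the midpoint of the first side of the cycle.

**Lemma 9.** *There are $\varepsilon_0,K>0$ such that every $\varepsilon_0$-path with $p(0)=p_*$ and $u=(0,0,0)$ at negative times satisfies $|p(t)|\le K$ throughout its domain.*

**Proof.** The ideal return map on the plane $\{p^1=p_*^1\}$ is affine near $p_*$, and is a contraction in a suitable norm. Let $\mathcal B$ be a small closed ball around $p_*$ in this plane and this norm. Call a path *ready* at time $t$ if $p(t)\in\mathcal B$ and $u=(0,0,0)$ on $[t-1/4,t)$.

Paths have bounded speed. So it suffices to show that, for small $\varepsilon$, a path on $[0,6]$ that is ready at time 0 is ready again at some time in $[4,6]$. If this fails, take a sequence of counterexamples with $\varepsilon\to0$ and $p(0)$ convergent. We show that they follow the ideal path from the limit of $p(0)$, with $u$ equal to the ideal profile except within time $o(1)$ of the corners. The ideal path returns to the relative interior of $\mathcal B$, crossing the plane transversally, so this gives a contradiction.

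Substituting $u_{(k)}^j$ for $w^{ij}$ in (13), the signals in the four phases are
$$(p^1,\;p^2,\;p^3-M),\qquad (p^1,\;p^2,\;p^3+h_3-M),$$
$$(p^1-M,\;p^2,\;p^3),\qquad (p^1+M,\;p^2+h_2,\;p^3+h_3).$$
The table shows that, inside phase $k$, these have strictly the signs that prescribe $u_{(k)}$. The same holds on nearby ideal paths. By (W1) and continuity, once $u=u_{(k)}$ has held for a fixed positive time, it continues to hold until $o(1)$ before the next corner.

It remains to pass the corners. Note that the second coordinate of $J(u-x^*)$ is positive when $u^3=0$ and negative when $u^3=1$, whatever the value of $u^1$.

*Near $E_1$.* While $u^2=u^3=0$, the signals $q^2$ and $q^3$ are negative and bounded away from zero, whatever Player 1 does. So these players do not switch. Then $q^1=p^1+o(1)$ and $\dot p^1=v_1^1+o(1)>0$, so Player 1 switches to 1.

*Near $E_2$.* Here $q^3\le p^3+h_3<0$, so $u^3=0$. Hence $q^2=p^2+o(1)$ and $\dot p^2\ge c$, so Player 2 switches to 1. By (W1) we then have $q^1=p^1-M+o(1)<0$, so Player 1 switches to 0.

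*Near $E_3$.* Here $q^2\ge p^2>0$, so $u^2=1$. Hence
$$q^3=p^3+h_3w^{31}+o(1),\qquad q^1\ge p^1-M+2Mw^{13},\qquad \dot p^3\ge v_3^3-Cu^1-o(1).$$
Since $p^1+M>0$, Lemma 8 applies with $(i,j)=(3,1)$ and $f=p^3$. Both players switch to 1.

*Near $E_4$.* Put $f=-(p^2+h_2)$. Then
$$-q^2=f+h_2(1-w^{23}),\qquad -q^3\ge M(1-w^{32})-p^3-h_3,\qquad \dot f\ge c-C(1-u^3)-o(1).$$
Since $p^3+h_3<M$, Lemma 8 applies to $1-u$ and $1-w$, with $(i,j)=(2,3)$. Players 2 and 3 switch to 0. Then $q^1=p^1+o(1)<0$, so Player 1 also switches to 0. $\square$

## 5. Convergence to unstable equilibria

We choose externalities so that the critics produce the signals (13). Let
$$H=\begin{pmatrix}0&-M&2M\\0&0&h_2\\h_3&M&0\end{pmatrix},$$
and let $\Gamma_L$ be the game in which a pure profile $a$ gives Player $i$ the reward
$$a^i\sum_jJ_{ij}(a^j-x^{*j})+L\gamma_i\sum_jH_{ij}a^j . \tag{14}$$
The second term is an externality, so $F(x)=J(x-x^*)$ for every $L$.

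**Theorem 10.** *Suppose $\rho_\lambda>2\rho_\alpha/3$, and let $J$ be either matrix in (12). For every sufficiently large $L$, the game $\Gamma_L$ has a neighbourhood, in the space of three-player two-action games, with the following property. Each game in it has a regular, completely mixed equilibrium $\hat x$ near $x^*$, and from every initial condition allowed in Definition 1,*
$$\mathbb P\big(x_n-\hat x=O(n^{\rho_\lambda-\rho_\alpha})\big)>0 .$$

**Proof.** The equilibrium $\hat x$ exists and depends continuously on the game, by the implicit function theorem. Take $\varepsilon_0$ and $K$ from Lemma 9. We choose $L$ first, then the neighbourhood, and then a large starting time $n_0$. Terms written $o(1)$ tend to zero uniformly as $n_0\to\infty$.

Define times $t_m$ by $t_{n_0}=0$ and $t_{m+1}-t_m=\lambda_m/L$. Given a sampling rule, put
$$z_m=\frac{\tilde x_m-\hat x}{L\delta_m},\qquad p_m=Jz_m-Hx^*+(0,0,M)\qquad(m\ge n_0).$$
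Let $z_*$ be the value of $z$ for which $p=p_*$. We use the following rule. For $m\le n_0$, set
$$\tilde x_m=\hat x+L\delta_{n_0}\big(z_*-\max(t_m,-1)\,\hat x\big).$$
Thus $\tilde x_m$ first waits near $\hat x$ and then moves, for one unit of time, as though the preferred profile were $(0,0,0)$. For $m\ge n_0$, set
$$\tilde x_{m+1}=\tilde x_m+\alpha_m(\beta_m-\tilde x_m),$$
until the first time that this would give $|p_{m+1}|>K+1$. From that *exit time* onwards, set $\tilde x=x$.

Between $n_0$ and the exit time, $\tilde x$ and $x$ obey the same recursion (1) with the same $\beta_m$. Hence
$$|\tilde x_m-x_m|\le C\prod_{k=n_0}^{m-1}(1-\alpha_k)=O(1/m), \tag{15}$$
with a deterministic constant. Before the exit time $\tilde x_m$ is near $\hat x$, and each $x_m$ takes only finitely many values, all interior. So $\tilde{\mathbb P}$ has finite entropy relative to $\mathbb P$. If there is no exit, (15) gives $x_m-\hat x=O(\delta_m)$. It therefore suffices to show that, with positive $\tilde{\mathbb P}$-probability, there is no exit.

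Work on the event that the conclusions of Lemma 3 hold for all players, all actions and all $n\ge n_0/4$. Its probability is $1-o(1)$. Interpolate $p_m$ linearly between the times $t_m$. Put $u(t)=u_m$ on $[t_m,t_{m+1})$ for $m\ge n_0$, and $u(t)=(0,0,0)$ for $t<0$. We check that this is an $\varepsilon_0$-path before the exit time.

Since $\delta_m/\delta_{m+1}-1=O(1/m)=o(\lambda_m)$, we have
$$z_{m+1}-z_m=(t_{m+1}-t_m)(u_m-\hat x+o(1)).$$
This gives the condition on $\dot p$ in Definition 7, if the neighbourhood is small and $n_0$ is large.

Before the exit time, $\tilde x_m=\hat x+o(1)$. By Lemma 3(i),
$$\ell_m\mu_m=\lambda_m(\hat D_{ia}+o(1))\qquad(m\ge n_0/2),$$
where $\hat D_{ia}$ is defined like $D_{ia}$, with $\hat x$ in place of $x^*$. Let $\xi(t)=u(t)-\hat x$ for $t\ge-1$, and $\xi(t)=0$ for $t<-1$. We now use the hypothesis $\rho_\lambda>2\rho_\alpha/3$, which gives $\sqrt{\lambda_n}\log n=o(\delta_n)$. Apply (4) with $m=\lceil n/2\rceil$. The sum is a Riemann sum with exponentially decaying weights, so for $n\ge n_0$,
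$$\frac{Q_n^i(a)-r^i(a,\tilde x_n)}{\delta_n}=-\int_0^\infty e^{-\hat D_{ia}s}\,\nabla r^i(a,\hat x)\cdot\xi(t_n-s/L)\,ds+o(1). \tag{16}$$

In $\Gamma_L$ itself, $\nabla r^i(a,x^*)$ is $L\gamma_i$ times row $i$ of $H$, plus a vector bounded independently of $L$. Subtract (16) for $a=0$ from (16) for $a=1$, and use $F(\tilde x_n)=L\delta_nJz_n$. We obtain
$$\frac{Q_n^i(1)-Q_n^i(0)}{L\delta_n}=(Jz_n)^i+\sum_jH_{ij}\big(w^{ij}(t_n)-x^{*j}\big)+O(1/L)+o(1). \tag{17}$$
The $O(1/L)$ term includes an error $O(e^{-cL})$ from times before $-1$. The first two terms on the right are exactly the signal $q^i(t_n)$ in (13).

For fixed $L$, all coefficients in this calculation depend continuously on the game, while $z_n$ and $\xi$ are bounded. So (17) holds, with a further error of at most $1/L$, throughout a sufficiently small neighbourhood of $\Gamma_L$. Also $q^i$ changes by $o(1)$ between successive times $t_n$.

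Choose $L\ge1/\varepsilon_0$ so large that these errors total less than $\varepsilon_0/2$, and then choose $n_0$ large. Since $u_n^i$ is determined by the sign of the left side of (17), we have an $\varepsilon_0$-path before the exit time. Lemma 9 gives $|p_m|\le K$ there. A single period changes $p_m$ by $o(1)$, so there is no exit. $\square$

**Corollary 11.** *For parameters as in Definition 1, the Boltzmann actor–critic process converges almost surely to a pure equilibrium in every regular two-action potential game if and only if $\rho_\lambda\le2\rho_\alpha/3$.*

**Proof.** Sufficiency is Theorem 4. For necessity, apply Theorem 10 with the second matrix in (12). Then $\Gamma_L$ is a potential game, and arbitrarily small changes to its potential make it regular. $\square$

The experiment reported by Leslie and Collins uses $\rho_\alpha=1$ and $\rho_\lambda=0.6$, which lie on the side of the threshold where mixed equilibria of regular potential games are avoided. In contrast, if $\rho_\alpha\le3/4$ then every admissible value of $\rho_\lambda$ lies on the other side.

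We end by noting the limits of these results. Theorem 10 uses large externalities and gives no useful lower bound on the probability of convergence. We have not determined whether such convergence can occur when all players receive identical rewards. Nor does Theorem 4 cover more than two actions per player, where a strictly inferior action keeps the Boltzmann temperature of order $1/\log n$ and so introduces another scale.
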